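\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[title]{appendix}
\numberwithin{equation}{section}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{{\boldsymbol{\nu}}}
\newcommand{\bk}{{\boldsymbol{\kappa}}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{\textbf{Differential Flatness by Pure Prolongation: Elimination of the Prolongation Orders}}
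\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control system is flat by pure prolongation if chains of integrators placed on its inputs make it feedback linearizable. L\'evine's necessary and sufficient conditions contain the lengths of these chains as unknowns. We eliminate them. For a smooth system with $n$ states and $m$ inputs, at any point, we describe all the linearizing lengths by at most $\binom{n+m-1}{n}$ explicit systems of max-plus inequalities, and deduce a criterion in which no unknown length occurs. For polynomial systems of fixed degree with rational coefficients, a randomized algorithm checks this criterion at the origin in time $\binom{n+m-1}{n}$ times a polynomial. Under the randomized exponential time hypothesis, this factor cannot be reduced to $2^{o(n+m)}$ or to $g(m)n^{o(m/\log m)}$, even for cubic systems. At generic points we also characterize a strictly larger class of flat systems, in which a static feedback is inserted between two prolongations that satisfy a condition on the controllability indices.
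\end{abstract}

\keywords{differential flatness; pure prolongation; dynamic feedback linearization; Luenberger selection; max-plus cone; derived flag.}

\section{Introduction}

The simplest compensators that can linearize a nonlinear system, and thereby show that it is differentially flat \cite{FLMR}, are chains of integrators. Their study goes back to Charlet, L\'evine and Marino \cite{CLM}. In the terminology of L\'evine \cite{L}, the system
\begin{equation}\label{sys}
\Sigma:\qquad \dot x=f(x,u_1,\dots,u_m),\qquad \dim x=n,
\end{equation}
is \emph{flat by pure prolongation}, or \emph{$P^2$-flat}, if for some $\bj=(j_1,\dots,j_m)\in\N^m$ the system
\begin{equation}\label{prol}
\Sigma^{(\bj)}:\qquad \dot x=f(x,u),\qquad u_i^{(j_i+1)}=v_i,\quad i=1,\dots,m,
\end{equation}
is locally static feedback linearizable. We then call $\bj$ \emph{linearizing}.

The main theorem of \cite{L} (Theorem 4.1 there) characterizes this property by the existence of a $\bj$ for which two filtrations of distributions satisfy involutivity, invariance and rank conditions. The filtrations depend on $\bj$, which ranges over an infinite set, and a recursive procedure is proposed to search for it. The bounds of Sluis and Tilbury \cite{ST} and of Franch and Fossas \cite{FF} make the range finite. Each candidate still needs its own involutivity tests, however, and lengths of order $n$ on every channel give $2^{\Omega(n\log n)}$ candidates when $m$ is proportional to $n$. Further conditions are due to Guay, McLellan and Bacon \cite{GMB}, who use a derived flag modified by the compensator, to Battilotti and Califano \cite{BC}, and, for certain driftless systems, to L\'evine and Franch \cite{LF}. Prolongations of transformed inputs are studied in \cite{NR} for a single integrator and in \cite{HGS} for a given flat output.

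We enumerate Luenberger selections \cite{Lu} instead of prolongations. A selection is a way of distributing the $n$ state dimensions among the $m$ inputs. It determines $m$ one-forms that do not depend on $\bj$, and one exterior differentiation of these forms settles the involutivity question for infinitely many $\bj$ at once.

The contributions of this paper are the following.
\begin{itemize}
\item[1.] \textbf{Theorem~\ref{all:thm}} gives \textbf{all the linearizing $\bj$} for any smooth system at any point, with no rank or genericity assumption. They are the nonnegative points of at most $\binom{n+m-1}{n}$ max-plus cones in $\Z^m$, defined by explicit inequalities.
\item[2.] \textbf{Theorem~\ref{cns:thm}} gives \textbf{necessary and sufficient conditions in which $\bj$ does not occur}, and a linearizing prolongation whose longest chain is as short as possible. For analytic systems on connected domains, Corollary~\ref{locus:cor} gives the exact set of points of $P^2$-flatness.
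\item[3.] \textbf{Theorem~\ref{cost:thm}} shows that, for polynomial systems of fixed degree over $\mathbb Q$, the test at the origin takes \textbf{single-exponential} randomized time. Under the randomized exponential time hypothesis, the order of the exponent is \textbf{optimal} in degree at least three.
\item[4.] \textbf{Theorem~\ref{fb:thm}} characterizes, at generic points, a \textbf{strictly larger class of flat systems}. Their compensators contain an unknown static feedback between two prolongations, subject to a restriction on the controllability indices.
\end{itemize}

Several of our tools are borrowed. Differential bases of one-forms come from Aranda-Bricaire, Moog and Pomet \cite{ABMP}. The integer inequalities that we meet are the max-atoms of \cite{BNR}, and we solve them by the usual monotone iteration. Theorem~\ref{fb:thm} uses relative derived flags in the spirit of \cite{PC}.

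Section~\ref{recall:sec} fixes the notation. Section~\ref{sel:sec} studies selections and their forms. The conditions and the algorithm are in Section~\ref{main:sec}, and three examples are treated in Section~\ref{ex:sec}. The complexity bounds are proved in the appendix, after the concluding remarks.

\section{Recalls on Jets and Feedback Linearization}\label{recall:sec}

\subsection{Notation}

Let $f$ be smooth on $X\times\R^m$, with $X$ open in $\R^n$. Boldface letters denote elements of $\Z^m$, and $|\bj|\triangleq\sum_i j_i$, $\1\triangleq(1,\dots,1)$. Inequalities and maxima between such vectors are componentwise. We work near a fixed point $\ol x_0$ of the jet space $X\times\R^m_\infty$, which has coordinates $(x,u,\dot u,\dots)$ and Cartan field
$$D\triangleq f(x,u)\frac{\partial}{\partial x}+\sum_{i=1}^m\sum_{k\ge0}u_i^{(k+1)}\frac{\partial}{\partial u_i^{(k)}}.$$
Let $\mathcal O$ be the ring of germs at $\ol x_0$ of smooth functions of finitely many coordinates, and $\Omega$ the free $\mathcal O$-module on the differentials of the coordinates. Spans are taken over $\mathcal O$. A coefficient is \emph{nonzero} if its germ is nonzero, even if it vanishes at $\ol x_0$. We write $\dot\eta\triangleq L_D\eta$ and $\eta^{(k)}\triangleq L_D^k\eta$. Recall that $L_D$ commutes with $d$.

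We shall often use the following \emph{rank argument}: if a module generated by $r$ forms contains $r$ forms that are independent at $\ol x_0$, then the latter generate it.

For $i=1,\dots,m$ and $s\in\Z$, define
$$\xi_{i,s}\triangleq\frac{\partial}{\partial u_i^{(-s)}}\quad(s\le0),\qquad \xi_{i,s+1}\triangleq[\xi_{i,s},D]\quad(s\ge0).$$
The second relation then holds for all $s\in\Z$. For $s\ge1$, the field $\xi_{i,s}$ has only $x$-components, and these depend on $x,u,\dots,u^{(s-1)}$. As columns,
\begin{equation}\label{rec}
\xi_{i,1}=\frac{\partial f}{\partial u_i},\qquad \xi_{i,s+1}=\frac{\partial f}{\partial x}\,\xi_{i,s}-D\xi_{i,s}\quad(s\ge1).
\end{equation}
The Leibniz rule gives, for $\eta\in\Omega$ and $s\in\Z$,
\begin{equation}\label{pair}
\langle\dot\eta,\xi_{i,s}\rangle=D\langle\eta,\xi_{i,s}\rangle+\langle\eta,\xi_{i,s+1}\rangle.
\end{equation}

\subsection{Linearizing Prolongations}

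The state of $\Sigma^{(\bj)}$ is $\ol x^{(\bj)}\triangleq(x,(u_i^{(k)})_{k\le j_i})$. It ranges over a manifold $X^{(\bj)}$ of dimension $n+m+|\bj|$.

\begin{defn}
We say that $\bj\in\N^m$ is \emph{linearizing at $\ol x_0$, of type $\bk\in\N^m$}, if there are $y_1,\dots,y_m\in\mathcal O$ such that the functions $y_q^{(k)}$, $0\le k\le\kappa_q$, depend only on $\ol x^{(\bj)}$ and are local coordinates of $X^{(\bj)}$. The system is \emph{$P^2$-flat at $\ol x_0$} if some $\bj$ is linearizing there.
\end{defn}

In these coordinates $\Sigma^{(\bj)}$ is, up to feedback, the Brunovsk\'y form with indices $\kappa_q+1$. Put
$$G_t\triangleq\spn\{\xi_{i,s}\mid 0\le j_i+s\le t\},\qquad t\ge0.$$

\begin{prop}[\cite{JR}, {\cite[Proposition 4.1]{L}}]\label{JR:prop}
A given $\bj$ is linearizing at $\ol x_0$ if and only if, near $\ol x_0$, every $G_t$ is involutive of constant rank, and this rank is $\dim X^{(\bj)}$ for large $t$.
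\end{prop}

The usual statement takes brackets with the drift of $\Sigma^{(\bj)}$ rather than with $D$. For a field on $X^{(\bj)}$ that lies in an involutive $G_t$, the two brackets agree modulo $G_t$. The two filtrations therefore coincide up to and including their first term that is not involutive of constant rank, and the statements are equivalent.

\section{Differential Bases and Selections}\label{sel:sec}

\subsection{Weighted Differential Bases}

An $m$-tuple $\theta=(\theta_1,\dots,\theta_m)$ of one-forms is a \emph{differential basis} if the forms $\theta_q^{(k)}$, $k\ge0$, are a basis of $\Omega$. Thus $y$ is a flat output at $\ol x_0$ exactly when $dy$ is a differential basis \cite{ABMP,FLMR}. Given $\bk\in\Z^m$, assign the \emph{weight} $\kappa_q-k$ to $\theta_q^{(k)}$ and set
$$W_t=W_t(\theta,\bk)\triangleq\spn\{\theta_q^{(k)}\mid \kappa_q-k\ge t\},\qquad t\in\Z.$$
These modules have finite rank, decrease with $t$, and have union $\Omega$. If $\eta=\sum a_{qk}\theta_q^{(k)}\in W_t$, then $\dot\eta\equiv\sum_{\kappa_q-k=t}a_{qk}\theta_q^{(k+1)}$ modulo $W_t$. Hence
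\begin{equation}\label{derived}
W_{t+1}=\{\eta\in W_t\mid\dot\eta\in W_t\}.
\end{equation}

\begin{defn}
The pair $(\theta,\bk)$ is \emph{integrable} if $d\theta_q\in\Omega\wedge W_{\kappa_q}$ for $q=1,\dots,m$.
\end{defn}

Adding a multiple of $\1$ to $\bk$ does not affect this property. The next lemma is a version of the classical dual criterion for feedback linearization \cite{GS,ABMP}.

\begin{lem}\label{int:lem}
The pair $(\theta,\bk)$ is integrable if and only if there is a flat output $y$ with $W_t(dy,\bk)=W_t(\theta,\bk)$ for all $t$.
\end{lem}

\begin{proof}
If $y$ exists, then $W_{\kappa_q}$ contains $\theta_q$ and is generated by exact forms, so the pair is integrable.

Conversely, $L_D$ maps $W_t$ into $W_{t-1}$, so integrability gives $d\theta_q^{(k)}\in\Omega\wedge W_{\kappa_q-k}$. Hence $dW_t\subset\Omega\wedge W_t$ for all $t$. For each $t$ only finitely many coordinates are involved, and Frobenius' theorem gives a basis of $W_t$ made of exact forms. Taking constant combinations, we find $y_q$ with $dy_q\in W_{\kappa_q}$ and $dy_q=\theta_q$ at $\ol x_0$. Then, for all $k\ge0$,
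$$dy_q^{(k)}\equiv\sum_{i:\ \kappa_i\ge\kappa_q}b_{qi}\,\theta_i^{(\kappa_i-\kappa_q+k)}\pmod{W_{\kappa_q-k+1}},$$
where $b_{qi}$ does not depend on $k$ and $b_{qi}(\ol x_0)=\delta_{qi}$. The matrix expressing the $dy_q^{(k)}$ with $\kappa_q-k\ge t$ in the basis of $W_t$ is thus block triangular, with identity diagonal blocks at $\ol x_0$. So these forms are a basis of $W_t$, for every $t$.
\end{proof}

\begin{lem}\label{close:lem}
Let $\bj,\bk\in\N^m$ with $|\bk|=n+|\bj|$. If $(\theta,\bk)$ is integrable and $du_i\in W_{j_i}$ for every $i$, then $\bj$ is linearizing, of type $\bk$.
\end{lem}

\begin{proof}
We have $du_i^{(k)}\in W_0$ for $k\le j_i$. Suppose that all components of $dx$ lie in $W_t$, with $t<0$. Then those of $d\dot x=df$ lie in $W_t$, and \eqref{derived} places those of $dx$ in $W_{t+1}$. Starting from a sufficiently negative $t$, we conclude that they lie in $W_0$. Since $W_0$ has rank $|\bk|+m=\dim X^{(\bj)}$, the rank argument gives $W_0=\spn\{d\ol x^{(\bj)}\}$. The flat output of Lemma~\ref{int:lem} provides the required coordinates.
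\end{proof}

\subsection{The Basis Attached to a Selection}

\begin{defn}
A \emph{selection} is a vector $\bn\in\N^m$ with $|\bn|=n$. It is \emph{regular} at $\ol x_0$ if
$$\delta_\bn\triangleq\det\big(\xi_{1,1},\dots,\xi_{1,\nu_1},\ \dots,\ \xi_{m,1},\dots,\xi_{m,\nu_m}\big)$$
does not vanish at $\ol x_0$.
\end{defn}

There are $\binom{n+m-1}{n}$ selections. For a regular $\bn$, we call $\{\xi_{i,s}\mid s\le\nu_i\}$ its \emph{frame}. The dual forms $\xi^*_{i,s}$ are a basis of $\Omega$. They are the $du_i^{(-s)}$ for $s\le0$, together with the rows of the inverse of the above matrix, applied to $dx$. Set
$$\omega_q\triangleq\xi^*_{q,\nu_q},\qquad \omega^\bn\triangleq(\omega_1,\dots,\omega_m).$$
This is Luenberger's construction \cite{Lu}, applied to the variational system.

\begin{lem}\label{basis:lem}
If $\bn$ is regular, then $\omega^\bn$ is a differential basis. For $K\ge0$, the module $\spn\{\omega_q^{(k)}\mid k\le K\}$ is the annihilator of $\{\xi_{i,s}\mid s<\nu_i-K\}$.
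\end{lem}

\begin{proof}
By \eqref{pair} and induction on $k$, the pairing $\langle\omega_q^{(k)},\xi_{i,s}\rangle$ is $0$ if $s+k<\nu_i$ and $\delta_{qi}$ if $s+k=\nu_i$. So $\omega_q^{(k)}$ equals $\xi^*_{q,\nu_q-k}$ plus a combination of the $\xi^*_{i,\nu_i-l}$ with $0\le l<k$. This change of basis is unitriangular.
\end{proof}

We now show that every linearizing prolongation is seen by one of these finitely many bases.

\begin{lem}\label{adapt:lem}
Let $\bj,\br\in\N^m$, and let $\theta$ be a differential basis with $W_0(\theta,\br)=\spn\{d\ol x^{(\bj)}\}$.
\begin{itemize}
\item[(a)] There is a regular selection $\bn$ such that $\bj+\bn$ is a permutation of $\br$.
\item[(b)] For every such $\bn$, we have $W_t(\omega^\bn,\bj+\bn)=W_t(\theta,\br)$ for all $t$.
\end{itemize}
\end{lem}

\begin{proof}
Write $W_t=W_t(\theta,\br)$ and call $j_i+s$ the \emph{level} of $\xi_{i,s}$. The module $W_0$ annihilates the fields of negative level. By \eqref{pair}, \eqref{derived} and induction on $t\ge0$, the module $W_t$ annihilates the fields of level less than $t$. By \eqref{pair} again,
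$$B_{qi}\triangleq\langle\theta_q^{(k)},\xi_{i,r_q-k-j_i}\rangle$$
does not depend on $k\in\{0,\dots,r_q\}$. Write $du_p^{(j_p)}\equiv\sum_qC_{pq}\theta_q^{(r_q)}$ modulo $W_1$. Pairing with the fields of level $0$ shows that $CB$ is the identity, so $B$ is invertible at $\ol x_0$.

(a) Order the forms so that $r_1\ge\dots\ge r_m$. By Gaussian elimination with column exchanges, we can renumber the inputs so that no leading principal minor of $B$ vanishes at $\ol x_0$. Put $\nu_i=r_i-j_i$. The rank of $W_0$ gives $|\bn|=n$.

Pair the basis of $W_0$, grouped by weight, with the fields $\xi_{i,s}$, $-j_i\le s\le\nu_i$, grouped by level. The resulting square matrix is block triangular. Its diagonal block of level $t$ is $(B_{qi})_{r_q,r_i\ge t}$, a leading principal submatrix of $B$. The matrix is therefore invertible at $\ol x_0$. If some $\nu_i$ were negative, the form $du_i\in W_0$ would annihilate all these fields, which is impossible. So $\bn$ is a selection. It is regular because the fields are independent at $\ol x_0$.

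(b) Let $\bk=\bj+\bn$ and $t\ge0$. The annihilator of the frame elements of level less than $t$ contains $W_t$. It is generated by $\sum_i\max(\kappa_i-t+1,0)$ dual forms, and this number is the rank of $W_t$. The two modules are thus equal. Taking $t=\kappa_q$, we get $\omega_q\in W_{\kappa_q}$. Hence $W_t(\omega^\bn,\bk)\subset W_t$ for all $t\in\Z$, and the rank argument gives equality.
\end{proof}

\section{Flatness by Pure Prolongation}\label{main:sec}

\subsection{The Set of Linearizing Prolongations}

Let $\bn$ be regular at $\ol x_0$. Expand, in the basis of Lemma~\ref{basis:lem},
\begin{equation}\label{struct}
du_i=\sum_{q,k}a_i^{qk}\,\omega_q^{(k)},\qquad
d\omega_i=\sum_{(q,k)<(p,l)}c_i^{qk,pl}\,\omega_q^{(k)}\wedge\omega_p^{(l)},
\end{equation}
where pairs are ordered lexicographically. By the same lemma, $k\le\nu_i$ in the first sum. The form $d\omega_i$ involves only $dx,du,\dots,du^{(n-1)}$, so $k,l\le2n-1$ in the second sum.

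\begin{defn}
Let $J_\bn$ be the set of all $\bj\in\Z^m$ such that
\begin{align}
j_i&\le j_q+\nu_q-k&&\text{whenever }a_i^{qk}\ne0,\tag{A}\label{A}\\
j_i+\nu_i&\le\max(j_q+\nu_q-k,\ j_p+\nu_p-l)&&\text{whenever }c_i^{qk,pl}\ne0.\tag{B}\label{B}
\end{align}
\end{defn}

\begin{thm}\label{all:thm}
Let $\Sigma$ be smooth and let $\ol x_0$ be any point. A vector $\bj\in\N^m$ is linearizing at $\ol x_0$ if and only if $\bj\in J_\bn$ for some selection $\bn$ that is regular at $\ol x_0$. It is then of type $\bj+\bn$, and a flat output is obtained by applying Frobenius' theorem to the modules $W_t(\omega^\bn,\bj+\bn)$.
\end{thm}

\begin{proof}
Put $\bk=\bj+\bn$. Condition \eqref{A} says that $du_i\in W_{j_i}(\omega^\bn,\bk)$ for all $i$. Condition \eqref{B} says that each term of $d\omega_i$ has a factor of weight at least $\kappa_i$, that is, that $(\omega^\bn,\bk)$ is integrable. Sufficiency and the last assertion thus follow from Lemmas~\ref{int:lem} and~\ref{close:lem}.

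Conversely, let $\bj$ be linearizing of type $\br$, with output $y$. Then $dy$ is a differential basis and $W_0(dy,\br)=\spn\{d\ol x^{(\bj)}\}$. Lemma~\ref{adapt:lem} gives a regular $\bn$ such that $W_t(\omega^\bn,\bk)=W_t(dy,\br)$ for all $t$. These modules are generated by exact forms, which gives \eqref{B}. Since $du_i,\dots,du_i^{(j_i)}$ lie in $W_0$, repeated use of \eqref{derived} gives $du_i\in W_{j_i}$, which is \eqref{A}.
\end{proof}

\begin{cor}\label{cone:cor}
Each $J_\bn$ is a max-plus cone: it is stable under $\max$ and under addition of multiples of $\1$. The values of a difference $j_p-j_q$ on any such cone form an interval of $\Z$. For $m=2$, the linearizing values of $j_2-j_1$ are thus a union of at most $n+1$ intervals.
\end{cor}

\begin{proof}
In \eqref{A} and \eqref{B}, each left side involves a single component, and each right side is nondecreasing and commutes with translations. This gives the first claim. If $\bj$ and $\bj'$ lie in a cone, so does $\max(\bj,\bj'+c\1)$ for $c\in\Z$. As $c$ runs through $\Z$, a given difference of components of this vector passes from its value at $\bj$ to its value at $\bj'$, by steps of size at most one.
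\end{proof}

\subsection{Necessary and Sufficient Conditions}

Define $F_\bn:\Z^m\to\Z^m$ by
$$F_\bn(\bj)_i\triangleq\min\Big\{j_i,\ \min_{a_i^{qk}\ne0}(j_q+\nu_q-k),\ \min_{c_i^{qk,pl}\ne0}\big(\max(j_q+\nu_q-k,\,j_p+\nu_p-l)-\nu_i\big)\Big\},$$
an empty minimum being $+\infty$. We denote its iterates by $F_\bn^r$.

\begin{thm}\label{cns:thm}
Let $R=3nm^2$. A smooth system is $P^2$-flat at $\ol x_0$ if and only if, for at least one selection $\bn$,
\begin{itemize}
\item[(i)] $\delta_\bn(\ol x_0)\ne0$,
\item[(ii)] $F_\bn^{R+1}(\0)=F_\bn^{R}(\0)$.
\end{itemize}
For such a $\bn$, let $\bj(\bn)$ be the translate of $F_\bn^R(\0)$ along $\1$ whose least component is $0$. Then $\bj(\bn)$ is linearizing. The minimum of $\max_ij_i$ over all linearizing $\bj$ is attained at one of these vectors.
\end{thm}

\begin{proof}
Let $\bn$ be regular. The map $F_\bn$ is nondecreasing, satisfies $F_\bn(\bj)\le\bj$, and has $J_\bn$ as its set of fixed points. So (ii) implies $\bj(\bn)\in J_\bn\cap\N^m$, and Theorem~\ref{all:thm} applies.

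Conversely, a $P^2$-flat system has a regular $\bn$ with $J_\bn\ne\emptyset$. Take $\bj\in J_\bn$. Each condition \eqref{A} or \eqref{B} is a disjunction of one or two comparisons $j_i\le j_q+e$ with $|e|<3n$. Suppose that two consecutive values in the sorted list of components of $\bj$ differ by more than $3n$, and lower by one all the components above this gap. Comparisons within one side of the gap are unchanged. Those with $j_i$ below and $j_q$ above remain true, and those with $j_i$ above and $j_q$ below were already false. So the new vector lies in $J_\bn$. Repeating this and translating, we find $\bj\in J_\bn$ with $-3n(m-1)\1\le\bj\le\0$.

The sequence $F_\bn^r(\0)$ is nonincreasing. By monotonicity it stays above every element of $J_\bn$ that is $\le\0$. The sum of its components drops at each step until a fixed point is reached, which takes at most $3nm(m-1)\le R$ steps. This proves (ii).

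It also shows that $F_\bn^R(\0)$ is the greatest element of $J_\bn$ below $\0$. If $\bj\in J_\bn\cap\N^m$ has largest component $h$, then $\0\ge F_\bn^R(\0)\ge\bj-h\1\ge-h\1$. Hence $\max_i\bj(\bn)_i\le h$, which gives the last assertion.
\end{proof}

\begin{cor}\label{locus:cor}
Let $f$ be real analytic and $X$ connected. If $\delta_\bn\not\equiv0$, then $F_\bn$ is the same at all points where $\delta_\bn\ne0$. The system is $P^2$-flat exactly on the union of the sets $\{\delta_\bn\ne0\}$, taken over the selections that satisfy (ii).
\end{cor}

\begin{proof}
The change of basis in Lemma~\ref{basis:lem} is unitriangular, so each coefficient in \eqref{struct} is an analytic function divided by a power of $\delta_\bn$. If its germ is zero at one point, it vanishes identically.
\end{proof}

\subsection{The Algorithm and Its Cost}

\begin{algo}\label{algo}\leavevmode
\begin{description}
\item[Input:] the vector field $f$ and the point $\ol x_0$.
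\item[Output:] inequalities describing all linearizing prolongations, and one such prolongation with the least $\max_ij_i$, or \textsc{fail} if there is none.
\item[Step 1.] Compute $\xi_{i,s}$ for $1\le s\le n$ by \eqref{rec}, and list the regular selections.
\item[Step 2.] For each of them, compute $\omega^\bn$ and record which coefficients in \eqref{struct} are nonzero.
\item[Step 3.] Keep the selections that satisfy (ii). If none is left, \textsc{fail}. Otherwise return their inequalities \eqref{A}, \eqref{B} and the best $\bj(\bn)$.
\end{description}
\end{algo}

The exponential time hypothesis (ETH) \cite{IPZ} asserts that, for some $c>0$, no algorithm solves 3-SAT with $N$ variables in time $O(2^{cN})$. Its randomized version asserts the same for algorithms with bounded error.

\begin{thm}\label{cost:thm}
Fix an integer $d_0\ge3$. Consider the problem of deciding whether a polynomial system of degree at most $d_0$ with rational coefficients, given by $\ell\ge n+m$ bits, is $P^2$-flat at the origin of the jet space.
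\begin{itemize}
\item[(a)] Algorithm~\ref{algo} has a randomized implementation, with error probability at most $1/3$, that runs in time
$$\binom{n+m-1}{n}\,\ell^{O(1)}\ \le\ \min\big(2^{n+m},(n+1)^{m-1}\big)\,\ell^{O(1)}.$$
\item[(b)] The problem is $\mathrm{W}[1]$-hard for the parameter $m$. Under ETH, it cannot be solved in time $2^{o(n+m)}\ell^{O(1)}$, nor in time $g(m)\ell^{o(m/\log m)}$ for a computable $g$. Under the randomized ETH, these two bounds also hold for randomized algorithms.
\end{itemize}
\end{thm}

The proof is given in Appendix~\ref{cost:app}.

\subsection{Inserting a Static Feedback}

Let $\bn$ be regular and put $H\triangleq\spn\{\omega_1,\dots,\omega_m\}$. For $N\ge\max_i\nu_i$, let $\Sigma_{\bn,N}$ be the system obtained by adding $N-\nu_i$ integrators to the $i$th input. Its state $x'\triangleq(x,(u_i^{(k)})_{k<N-\nu_i})$ has dimension $mN$, and its inputs are $u_i'\triangleq u_i^{(N-\nu_i)}$. Prolongations and regular static feedbacks only change the coordinates of the jet space, so we keep the same $\mathcal O$, $\Omega$ and $D$. By Lemma~\ref{basis:lem}, every basis $\theta$ of $H$ is a differential basis, and
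\begin{equation}\label{bal}
\spn\{\theta_q^{(k)}\mid k<N\}=\spn\{dx'\},\qquad \spn\{\theta_q^{(k)}\mid k\le N\}=\spn\{dx',du'\}.
\end{equation}
Thus all the controllability indices of the variational system of $\Sigma_{\bn,N}$ equal $N$.

For $I\subset H$, let $\widehat I$ be the module generated by $I$ and all its time derivatives. Put $I_0\triangleq0$. Given $I_s$ with $s<m$, define
$$P_0\triangleq H,\qquad P_{r+1}\triangleq\{\eta\in P_r\mid d\eta\in\Omega\wedge(P_r+\widehat I_s)\},\qquad I_{s+1}\triangleq P_m.$$
Induction on $r$ shows that, for every submodule $Q$ of $H$,
\begin{equation}\label{maximal}
dQ\subset\Omega\wedge(Q+\widehat I_s)\quad\Longrightarrow\quad Q\subset I_{s+1}.
\end{equation}
Call $\ol x_0$ \emph{ordinary} for $\bn$ if all these modules $P_r$, for $r\le m$ and $s<m$, are direct summands of $H$. The sequence $P_r$ is then stationary from $r=m$ on. Hence $dI_{s+1}\subset\Omega\wedge(I_{s+1}+\widehat I_s)$, and \eqref{maximal} gives inductively $I_0\subset I_1\subset\dots\subset I_m$.

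As long as the preceding modules are direct summands, the next one is the kernel of a matrix with smooth entries. Such a matrix has locally constant rank on a dense open set. The ordinary points therefore include a dense open subset of $\{\delta_\bn\ne0\}$.

\begin{thm}\label{fb:thm}
Let $\bn$ be regular at $\ol x_0$. The following properties are equivalent:
\begin{itemize}
\item[(a)] for some $N\ge\max_i\nu_i$, there is a regular static feedback of $\Sigma_{\bn,N}$ after which some $\bl\in\N^m$ is linearizing, of type $\bl+N\1$;
\item[(b)] the pair $(\theta,\bk)$ is integrable for some basis $\theta$ of $H$ and some $\bk\in\Z^m$.
\end{itemize}
They hold if $J_\bn\ne\emptyset$, and they imply that $\Sigma$ is flat at $\ol x_0$. If $\ol x_0$ is ordinary for $\bn$, they are also equivalent to
\begin{itemize}
\item[(c)] $I_m=H$.
\end{itemize}
\end{thm}

Neither the feedback nor the prolongation lengths occur in (c). The restriction in (a) is that the second prolongation simply adds its lengths to the common index $N$.

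\begin{proof}
Condition \eqref{B} implies (b), and (b) implies flatness by Lemma~\ref{int:lem}.

(a)$\Rightarrow$(b). Let $\Sigma'$ be the system after feedback, with input $v$. By \eqref{bal}, we have $W_0(\omega^\bn,N\1)=\spn\{dx',dv\}$. Apply Lemma~\ref{adapt:lem} to $\Sigma'$ with $\bj=\0$. It shows that $N\1$ is a regular selection of $\Sigma'$, whose forms $\theta$ generate $W_N(\omega^\bn,N\1)=H$. Now apply part (b) of that lemma to $\Sigma'$ with $\bj=\bl$ and the linearizing output $y$. It gives $W_t(\theta,\bl+N\1)=W_t(dy,\bl+N\1)$ for all $t$, so $(\theta,\bl+N\1)$ is integrable.

(b)$\Rightarrow$(a). Let $K$ bound the orders of the derivatives of $\theta$ in the expansions of the $d\theta_q$, and let $E=\max_q\kappa_q-\min_q\kappa_q$. Choose $N\ge\max(n,2K+2E)$, and translate $\bk$ so that $\bl\triangleq\bk-N\1$ lies in $\N^m$. Put
$$Z_i\triangleq\spn\{\theta_q^{(k)}\mid k\le N,\ \kappa_q-k\ge l_i\}.$$
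This module contains $\theta_i^{(N)}$ and every $\theta_q^{(k)}$ with $k\le N-E$. For $k\le N$, the Leibniz rule shows that the two orders in each term of $d\theta_q^{(k)}$ add up to at most $N+2K$. One of them is thus at most $N/2+K\le N-E$. So $dZ_i\subset\Omega\wedge Z_i$.

By Frobenius' theorem there is $v_i$ with $dv_i\in Z_i$ and $dv_i=\theta_i^{(N)}$ at $\ol x_0$. By \eqref{bal}, $v$ is a function of $(x',u')$ and defines a regular static feedback. Since $dv_i\in W_{l_i}(\theta,\bk)$ and $|\bk|=mN+|\bl|$, Lemma~\ref{close:lem} gives (a).

(b)$\Rightarrow$(c). Let $t_1>t_2>\cdots$ be the distinct values of the $\kappa_q$. Put $Q_0=0$ and $Q_s=\spn\{\theta_q\mid\kappa_q\ge t_s\}$. Integrability gives $dQ_{s+1}\subset\Omega\wedge(Q_{s+1}+\widehat Q_s)$. By \eqref{maximal} and induction, $Q_s\subset I_s$. Since $Q_s=H$ for some $s\le m$, we get (c).

(c)$\Rightarrow$(b). Choose a basis $\theta$ of $H$ adapted to the flag $(I_s)$, and let $s(q)$ be the first $s$ with $\theta_q\in I_s$. Then $d\theta_q\in\Omega\wedge(I_{s(q)}+\widehat I_{s(q)-1})$. These $m$ inclusions involve time derivatives only up to some order $K\ge1$. The pair $(\theta,\bk)$ with $\kappa_q=-Ks(q)$ is therefore integrable.
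\end{proof}

\section{Examples}\label{ex:sec}

The first example applies Theorem~\ref{all:thm} to a system from \cite{L}. The second shows that many cones may be needed. The third shows that Theorem~\ref{fb:thm} covers systems that are not $P^2$-flat.

\subsection{The Chained System of \cite[Section 5.1]{L}}

Consider $x_1^{(3)}=u_1$, $\ddot x_2=u_2$, $\dot x_3=u_1u_2$, so that $n=6$. Put
$$\eta=dx_3-u_2\,d\ddot x_1+\dot u_2\,d\dot x_1-\ddot u_2\,dx_1-u_1\,d\dot x_2+\dot u_1\,dx_2.$$
Then
$$\dot\eta=\ddot u_1\,dx_2-u_2^{(3)}dx_1,\qquad d\eta=\sum_{k=0}^4(-1)^k\,dx_1^{(k)}\wedge dx_2^{(4-k)}.$$
By \eqref{rec}, only two selections can be regular:
$$\begin{array}{llll}
\bn=(3,3):&\delta_\bn=\pm\ddot u_1,&\omega_1=dx_1,&\omega_2=\eta/\ddot u_1,\\[2pt]
\bn=(4,2):&\delta_\bn=\pm u_2^{(3)},&\omega_1=-\eta/u_2^{(3)},&\omega_2=dx_2.
\end{array}$$
For the first, $dx_2\equiv\dot\omega_2$ modulo $\omega_1,\omega_2$. Each term of $d\omega_2$ has a factor $\omega_2$ or $\omega_1^{(k)}$ with $k\le4$, and the term $\omega_1^{(4)}\wedge\dot\omega_2$ is present. With $\bk=\bj+\bn$, condition \eqref{B} thus reduces to $\kappa_2\le\kappa_1-4$. Condition \eqref{A} then holds, because $du_1=\omega_1^{(3)}$ and $\kappa_2$ is the smaller index. The second selection gives $\kappa_1\le\kappa_2-4$ in the same way.

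Hence $\bj$ is linearizing at a point if and only if
$$\big(\ddot u_1\ne0\ \text{ and }\ j_1\ge j_2+4\big)\quad\text{or}\quad\big(u_2^{(3)}\ne0\ \text{ and }\ j_2\ge j_1+6\big).$$
This recovers the orders $(4,0)$ and $(0,6)$ found in \cite{L}. It also shows that $P^2$-flatness fails exactly where $\ddot u_1=u_2^{(3)}=0$.

\subsection{A Chain with Prescribed Gaps}\label{gap:ex}

Let $n\ge3$, and let $S\subset\{2,\dots,n-1\}$ contain no two consecutive integers. The states are $z_1,\dots,z_n$, and we write $z_0=u_1$, $z_{n+1}=u_2$ and $\partial_l=\partial/\partial z_l$. Put $\tilde z_l=z_l-z_{l-1}z_{l+1}$ if $l\in S$, and $\tilde z_l=z_l$ otherwise. Consider the system, of degree at most three,
\begin{equation}\label{gap}
\dot z_l=\begin{cases}z_{l-1}+\tilde z_{l+1}&\text{if }l\notin S,\\ z_{l-1}+z_{l+1}+z_{l-1}(z_l+\tilde z_{l+2})&\text{if }l\in S.\end{cases}
\end{equation}

\begin{prop}\label{gap:prop}
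A vector $\bj\in\N^2$ is linearizing for \eqref{gap} at the origin if and only if $j_2-j_1\notin\{2r-n-1\mid r\in S\}$.
\end{prop}

\begin{proof}
Let $A_a=\spn\{\xi_{1,s}\mid1\le s\le a\}$ and $B_b=\spn\{\xi_{2,s}\mid1\le s\le b\}$. The function $\dot z_l$ depends only on $z_{l-1},\dots,z_{n+1}$, and $\partial\dot z_l/\partial z_{l-1}=1$ at the origin. By \eqref{rec}, $A_a=\spn\{\partial_1,\dots,\partial_{\min(a,n)}\}$.

The functions $\tilde z_1,\dots,\tilde z_n$ are also state coordinates. For $l\in S$,
$$\dot{\tilde z}_l=z_{l-1}+z_{l+1}-z_{l+1}(z_{l-2}+\tilde z_l).$$
So for every $l$, the function $\dot{\tilde z}_l$ depends only on $\tilde z_0,\dots,\tilde z_{l+1}$, and its derivative in $\tilde z_{l+1}$ is $1$ at the origin. Hence $B_b$ contains all state directions if $b\ge n$. If $0<b<n$ and $r=n-b$, it consists of those annihilated by $d\tilde z_1,\dots,d\tilde z_r$. These forms span the same module as $dz_1,\dots,dz_{r-1},d\tilde z_r$. Therefore
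$$B_b=\spn\{\partial_{r+1}+\epsilon\,z_{r-1}\partial_r,\ \partial_{r+2},\dots,\partial_n\},$$
where $\epsilon=1$ if $r\in S$ and $\epsilon=0$ otherwise.

Each $A_a+B_b$ thus has constant rank and has generators independent of the inputs. It is involutive unless $a=r-1$ and $b=n-r$ for some $r\in S$. Finally, $G_t$ is the sum of $A_{t-j_1}+B_{t-j_2}$ and of coordinate fields in the input directions. The result follows from Proposition~\ref{JR:prop}.
\end{proof}

For $n$ odd and $S=\{2,4,\dots,n-1\}$, there are $(n+1)/2$ maximal intervals of linearizing differences. The bound of Corollary~\ref{cone:cor} is thus correct within a factor of two.

\subsection{A Flat System That Is Nowhere $P^2$-Flat}

Let $v=u_1+u_2^2$, write $\partial_l=\partial/\partial x_l$, and consider
$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=v,\qquad\dot x_4=v^2+x_5,\qquad\dot x_5=u_2.$$
From \eqref{rec},
\begin{gather*}
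\xi_{1,1}=\partial_3+2v\partial_4,\qquad\xi_{1,2}=\partial_2-2\dot v\partial_4,\qquad\xi_{1,3}=\partial_1+2\ddot v\partial_4,\\
\xi_{2,1}=\partial_5+2u_2\xi_{1,1},\qquad\xi_{2,2}=\partial_4+2u_2\xi_{1,2}-2\dot u_2\xi_{1,1}.
\end{gather*}
The selection $(3,2)$ is regular everywhere, and $H$ has the basis
$$\theta_1=dx_1,\qquad\theta_2=dx_4-2v\,dx_3+2\dot v\,dx_2.$$
Since $d\theta_2=-2\,dv\wedge\ddot\theta_1+2\,d\dot v\wedge\dot\theta_1$, the pair $(\theta,(2,0))$ is integrable. Properties (a) and (b) of Theorem~\ref{fb:thm} hold at every point.

However, no $\bj$ is linearizing at any point. If $j_1\le j_2$, the form $\theta_2$ annihilates $G_{j_1+1}$ but takes the value $2$ on $[\xi_{1,0},\xi_{1,1}]$. If $j_2<j_1$, the form $dx_3-2u_2\,dx_5$ annihilates $G_{j_2+1}$ but takes the value $2$ on $[\xi_{2,0},\xi_{2,1}]$. In both cases some $G_t$ is not involutive.

\section{Concluding Remarks}

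The differential part of the pure prolongation problem can be carried out without knowing the prolongation lengths. It consists of the expansions \eqref{struct}, one set for each regular selection. The lengths enter only through the integer inequalities \eqref{A} and \eqref{B}.

Two limitations remain. The total length $|\bj|$ can be minimized from these inequalities without further differentiation, but the time bound of Theorem~\ref{cost:thm} covers only the minimization of $\max_ij_i$. Also, Theorem~\ref{fb:thm} does not treat general compensators made of a static feedback and a prolongation, since it needs the restriction on the indices.

\begin{appendices}

\section{Proof of Theorem~\ref{cost:thm}}\label{cost:app}

\subsection{The Upper Bound}

Fix a selection $\bn$. The coefficients in \eqref{struct} are obtained from $f$ by the following operations:
\begin{itemize}
\item at most $n$ steps of \eqref{rec};
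\item inversion of the matrix whose determinant is $\delta_\bn$;
\item at most $2n$ applications of $L_D$, and one application of $d$, to each $\omega_i$;
\item passage to the dual frame, and inversion of a unitriangular matrix of polynomial size.
\end{itemize}
After clearing denominators in $f$, one application of $D$ to a polynomial of degree $e$ raises its degree by at most $d_0$. It multiplies the sum of the absolute values of its coefficients by at most $e\,2^{O(\ell)}$. Cramer's rule then shows that each quantity above has the form $P/\delta_\bn^h$, where $h$, $\deg P$ and the bit lengths of the coefficients of $P$ are $\ell^{O(1)}$.

We evaluate these quantities at a rational point without expanding them, using power series as in \cite{Sed}. Compute the Taylor series of the trajectory through the point up to order $O(n)$, and carry out the operations on truncated series, with $d/dt$ in place of $D$. The first partial derivatives needed for $d\omega_i$ are obtained by repeating the computation over $\mathbb Q[\varepsilon]/(\varepsilon^2)$. This uses $\ell^{O(1)}$ arithmetic operations, on numbers whose length is polynomial in $\ell$ and in the length of the point.

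Evaluation of $\delta_\bn$ at the origin decides regularity exactly. For a regular $\bn$, choose a random integer point whose coordinates have sufficiently many bits, still $\ell^{O(1)}$. By the Schwartz--Zippel lemma \cite{Sch}, the probability that $\delta_\bn$ or one of the nonzero numerators $P$ vanishes there is at most $2^{-n-m}/3$. Outside this event we learn exactly which coefficients are nonzero. Step 3 takes polynomial time for each selection. A union bound over the selections proves (a).

\subsection{Realization of Difference Constraints}

\begin{lem}\label{real:lem}
Consider $k$ constraints $\zeta_a-\zeta_b\in T$ on integer unknowns, where $a\ne b$ and $T\subset\{-L,\dots,L\}$ depend on the constraint, and $L\ge1$. One can construct, in time polynomial in $k$ and $L$, a polynomial system of degree at most three with integer coefficients, $m=12k$ and $n=O(kL)$, that is $P^2$-flat at the origin if and only if the constraints have a solution.
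\end{lem}

\begin{proof}
\emph{Excluding values.} Let $T'\subset\{-L,\dots,L\}$ lie in one residue class modulo $4$. Choose $n'\in\{L+3,L+4\}$ so that $e+n'+1$ is even for $e\in T'$. The set $S=\{(e+n'+1)/2\mid e\in T'\}$ lies in $\{2,\dots,n'-1\}$ and contains no consecutive integers. By Proposition~\ref{gap:prop}, the chain \eqref{gap} with $n'$ states has the linearizing set $\{j_2-j_1\notin T'\}$.

\emph{Bounding a difference.} Consider the system
$$\dot z_l=z_{l-1}\quad(1\le l\le L+1),\qquad\dot p=u_2+z_L^2,\qquad\text{with }z_0=u_1.$$
Here $\xi_{1,l}=\partial_l$ for $1\le l\le L$, $\xi_{1,L+1}=\partial_{L+1}+2z_L\partial_p$ and $\xi_{2,1}=\partial_p$. All later fields are multiples of $\partial_p$. If $j_2\le j_1+L$, every $G_t$ is spanned by coordinate fields. Otherwise $G_{j_1+L+1}$ does not contain $[\xi_{1,L},\xi_{1,L+1}]=2\partial_p$. The linearizing set is therefore $\{j_2-j_1\le L\}$.

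\emph{The product.} For each constraint, take four systems of the first kind, which together exclude $\{-L,\dots,L\}\setminus T$. Label their first inputs $b$ and their second inputs $a$. Take also two systems of the second kind, labelled in the two possible ways. Let $\Pi$ be the product of these $6k$ systems, with inputs $w_1,\dots,w_m$.

The distributions $G_t$ of $\Pi$ are the direct sums of those of its factors. Ranks are lower semicontinuous, and generators from different factors commute. By Proposition~\ref{JR:prop}, a prolongation is thus linearizing for $\Pi$ exactly when it is so for each factor. In particular, suppose that $j_i=\zeta_a$ for every input $i$ with label $a$. Then $\bj$ is linearizing for $\Pi$ exactly when $\zeta$ solves the constraints.

\emph{Forcing equal lengths.} Let $\sigma$ be a permutation of the inputs whose cycles are the classes of equal label. Define $\Sigma$ by adjoining to $\Pi$ the equations
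$$\dot w_i=u_i+u_{\sigma(i)}^2,\qquad i=1,\dots,m.$$
Suppose that $\bj$ is constant on each cycle. The substitution $u\mapsto\dot w$ is invertible near the origin and mixes only inputs of the same cycle. Together with its time derivatives, it makes $\Sigma^{(\bj)}$ feedback equivalent to $\Pi^{(\bj+\1)}$. So $\bj$ is linearizing exactly when its values solve the constraints.

Suppose instead that $\bj$ is not constant on some cycle, and let $t$ be its least value there. Choose $i$ in that cycle such that $q=\sigma(i)$ satisfies $j_q=t<j_i$. Then $G_{t+1}$ contains $\xi_{q,0}$ and $\xi_{q,1}=\partial/\partial w_q+2u_q\,\partial/\partial w_i$, whose bracket is $2\,\partial/\partial w_i$. But $dw_i$ annihilates $G_{t+1}$ at the origin. Indeed, the fields of inputs other than $i$ and $q$ have no $w_i$-component, those of input $i$ occur only with $s\le0$, and those of input $q$ only with $s\le1$. So $\bj$ is not linearizing.

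Any integer solution can be translated to a nonnegative one, and the lemma follows.
\end{proof}

\subsection{The Lower Bounds}

Under ETH, 3-colourability of a graph with $V$ vertices and $E$ edges cannot be decided in time $2^{o(V+E)}$ \cite{IPZ}. It is expressed by the constraints $\zeta_a-\zeta_0\in\{0,1,2\}$ for each vertex $a$, and $\zeta_a-\zeta_b\in\{\pm1,\pm2\}$ for each edge $ab$, where $\zeta_0$ is an extra unknown. Lemma~\ref{real:lem} gives a system with $n+m=O(V+E)$. This excludes time $2^{o(n+m)}\ell^{O(1)}$.

In the partitioned subgraph problem one is given a pattern graph with $k$ edges and no isolated vertex, and a host graph on $\{1,\dots,V\}$. The host vertices are partitioned into classes $V_a$, indexed by the vertices of the pattern. One asks for $h_a\in V_a$ such that $h_ah_b$ is an edge of the host whenever $ab$ is an edge of the pattern. This problem is $\mathrm W[1]$-hard for the parameter $k$, since it contains the multicoloured clique problem \cite{Cy}. Under ETH it cannot be solved in time $g(k)V^{o(k/\log k)}$ \cite[Section 6]{Marx}.

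We use a standard Sidon set encoding. Let $\phi(h)=2Vh^2+h$. For $h\ne h'$, the number $\phi(h)-\phi(h')$ determines $h-h'$ by its residue modulo $2V$, and then determines $h+h'$. It thus determines $(h,h')$. Impose
$$\zeta_a-\zeta_0\in\phi(V_a),\qquad\zeta_a-\zeta_b\in\{\phi(h)-\phi(h')\mid h\in V_a,\ h'\in V_b,\ hh'\text{ an edge}\}$$
for the vertices $a$ and the edges $ab$ of the pattern. These constraints are solvable exactly when the instance is. There are at most $3k$ of them, and $L=O(V^3)$. Lemma~\ref{real:lem} gives a system with $12k\le m\le36k$ and $\ell=(kV)^{O(1)}$. This proves $\mathrm W[1]$-hardness and excludes time $g(m)\ell^{o(m/\log m)}$.

All the reductions, including the cited ones, are deterministic, so the randomized statements follow in the same way. This completes the proof of (b). \hfill$\square$

\end{appendices}

\end{document}
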